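\documentclass[11pt,a4paper,DIV=12]{scrartcl}
\usepackage{mathtools,amssymb,amsthm,dsfont}
\usepackage[british]{babel}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Id}{\mathrm{I}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\PP}{\mathds{P}}
\newcommand{\EE}{\mathds{E}}
\newcommand{\one}{\mathds{1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Od}{\operatorname{O}(d)}
\newcommand{\SO}{\operatorname{SO}(d)}
\newcommand{\capa}{\operatorname{cap}}
\newcommand{\dist}{\operatorname{dist}}

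\begin{document}
\title{Cluster sets for columns and entries of stochastic exponentials of non-degenerate matrix-valued L\'evy processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether the columns and entries of the stochastic exponential of a matrix-valued L\'evy process obey the strong law of large numbers in continuous time, as its rows do. We assume a logarithmic moment and either a non-degenerate Gaussian part or non-degenerate, regularly varying small jumps; some pure-jump cases need a further drift or moment condition. For these processes we find the almost sure cluster sets of the growth rates of columns, entries and Gram--Schmidt lengths. In the Gaussian case, in dimension at least three, the rate of a column oscillates exactly between the first and the third Lyapunov exponent. In the pure-jump case its lower limit is decided by two integral tests on the L\'evy measure. The joint cluster set of the Gram--Schmidt rates is a union of Bruhat interval polytopes.
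\end{abstract}

\section{Introduction}

Fix $d\ge2$ and a L\'evy process $L$ with values in $\RR^{d\times d}$ for which all matrices $\Id+\Delta L_t$ are invertible. Its \emph{stochastic exponential} $X$ is given by
\begin{equation}\label{SDE}
dX_t=X_{t-}\,dL_t,\qquad X_0=\Id .
\end{equation}
It is invertible, and its increments $X_{s,t}:=X_s^{-1}X_t$ are independent and stationary. Under a logarithmic moment condition the singular values of $X_t$ grow at deterministic rates $\lambda_1\ge\dots\ge\lambda_d$, the Lyapunov exponents. Under irreducibility and moment assumptions, Behme and Mentemeier \cite[Thm.~3.20]{BM} prove the strong law of large numbers (SLLN) $t^{-1}\log\|yX_t\|\to\lambda_1$ for row vectors $y\ne0$. Is the same true for a column $X_tz$, or for an entry $yX_tz$?

Along integer times it is. For rows, the times in between cause no trouble, since $yX_t=(yX_n)X_{n,t}$ and the last factor has little effect on lengths. For columns we have $X_tz=X_n(X_{n,t}z)$. Here the increment moves $z$ along a random path \emph{before} the large matrix $X_n$ acts, and this path may come exponentially close to directions that $X_n$ expands less. We show that this changes the answer. For instance, if $d\ge3$, the logarithmic moment is finite and $L$ has a non-degenerate Gaussian part, then for every $z\neq0$
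\begin{equation}\label{headline}
\liminf_{t\to\infty}\frac1t\log\|X_tz\|=\lambda_3<\lambda_1=\limsup_{t\to\infty}\frac1t\log\|X_tz\|\qquad\text{a.s.}
\end{equation}
If the entries of $L$ are independent standard Brownian motions and $3\le d\le5$, then each row of $X_t$ tends to infinity exponentially fast, while each column keeps returning to every neighbourhood of zero. Yet rows and columns have the same law at each fixed time.

\subsection*{Related works}

For products of i.i.d.\ matrices, the SLLN for the norm is due to Furstenberg and Kesten \cite{FK}; see \cite{BL} for the classical theory. Laws of large numbers for entries are studied in \cite{XGL}. P\'eneau \cite{Pe} proves the SLLN for entries, and hence for columns, for strongly irreducible proximal laws with a first logarithmic moment. His result applies to $(X_n)_{n\in\NN}$ in the setting of our main theorems, so the oscillations found here occur only in continuous time. The long-time behaviour of L\'evy processes in semisimple groups is treated in \cite{Liao}. For entries of stochastic exponentials, \cite[Thm.~3.22]{BM} states a central limit theorem, which concerns one time at once. We are not aware of earlier work on the pathwise behaviour of columns or entries between integer times.

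The closest phenomenon that we know occurs for random products depending on a real parameter. Gorodetski and Kleptsyn \cite{GK} describe the exceptional parameters at which products in $\operatorname{SL}(2,\RR)$ grow too slowly along a subsequence. Goldsheid and Sodin \cite{GS} bound the exceptional decay rates of symplectic transfer matrices. They also study singular directions by density and covering estimates, and our Proposition~\ref{prop:universal} uses an argument of this type.

The critical cases below are related to Spitzer's test for planar Brownian motion \cite{Sp} and its analogue for the Cauchy process \cite{TW}. Our capacity estimates adapt classical ideas from the potential theory of L\'evy processes \cite{PS,Ha}, in particular the comparison with a symmetrised process. The polytopes in our theorem were introduced by Kodama and Williams \cite{KW}. The connection between Gram--Schmidt lengths and convex hulls of permuted vectors goes back to Kostant \cite{Ko}.

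\subsection*{Main results and structure of the paper}

Section~\ref{sec:prelim} fixes the notation and defines \emph{admissible} processes. These have a logarithmic moment, and either a non-degenerate Gaussian part, or no Gaussian part and non-degenerate, regularly varying small jumps. The least active ones must also satisfy a drift condition, and two borderline cases need a higher moment. In terms of the Gaussian covariance $\Sigma_L$ and the L\'evy measure $\nu_L$, put
\begin{equation}\label{kappa}
\kappa:=\begin{cases}
2&\text{if }\Sigma_L\ne0\text{ or }\displaystyle\int_{\|x\|\le1/3}\|x\|^2\log\log(1/\|x\|)\,\nu_L(dx)=\infty,\\[3mm]
0&\text{if }\Sigma_L=0\text{ and }\displaystyle\int_{\|x\|\le1/3}\frac{\|x\|}{\log(1/\|x\|)}\,\nu_L(dx)<\infty,\\[3mm]
1&\text{otherwise.}
\end{cases}
\end{equation}
Section~\ref{sec:geom} relates abnormal growth rates to the distance from Bruhat cells. Section~\ref{sec:hit} shows that an admissible process visits exponentially shrinking neighbourhoods of these cells infinitely often up to codimension $\kappa$, and no further.

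The limit theorems are in Section~\ref{sec:limit}. For admissible $L$, Theorem~\ref{thm:main} identifies the joint cluster set of the Gram--Schmidt rates. It implies that the rate of a column has the cluster set $[\lambda_{(\kappa+1)\wedge d},\lambda_1]$ (Corollary~\ref{cor:columns}). The rate of an entry converges if $\kappa=0$ and has the cluster set $[-\infty,\lambda_1]$ otherwise (Theorem~\ref{thm:entries}). For non-degenerate symmetric $\alpha$-stable processes, $\kappa=\lfloor\alpha\rfloor$. Finally, Proposition~\ref{prop:universal} shows that for $d\ge3$ and Lebesgue almost every $z$, the lower bound $\lambda_3$ in \eqref{headline} needs only the logarithmic moment.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

We write $G=\operatorname{GL}(d,\RR)$, and $G^+$ for the subgroup of positive determinant. Vectors in $\RR^d$ carry the Euclidean norm and matrices the operator norm. The function $M(g):=\max\{\|g\|,\|g^{-1}\|\}$ is submultiplicative, and $M^*:=\sup_{s\le1}M(X_s)$. For $\mu\in\RR^d$, $e^\mu$ is the diagonal matrix with entries $e^{\mu_i}$. The \emph{cluster set} of a function of $t$ is the set of its subsequential limits as $t\to\infty$. Constants $c,C>0$ may change from line to line and may depend on the law of $L$.

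Let $m(dg)=|\det g|^{-d}dg$ be the Haar measure of $G$. It is invariant under left and right translations and under inversion. The symbols $\|\cdot\|_p$ and $\langle\cdot,\cdot\rangle$ refer to $m$. For a function $f$ on $G$ and $x\in\RR^{d\times d}$ we set
\[
f^g:=f(\,\cdot\,g),\qquad \partial_xf:=\frac{d}{ds}f^{\exp(sx)}\Big|_{s=0},\qquad P_tf:=\EE[f^{X_t}].
\]
Then $\|f^{\exp y}-f\|_p\le\|\partial_yf\|_p$. The operators $P_t$ form a strongly continuous contraction semigroup on $L^1(m)$ and $L^2(m)$, they preserve integrals, and $P_t^*f=\EE[f^{X_t^{-1}}]$.

The triplet $(\Sigma_L,\gamma_L,\nu_L)$ of $L$ is taken with respect to the cut-off $\one_{\{\|x\|\le1/3\}}$. We write $W$ for the Brownian part of $L$ and $(\cF_t)$ for the augmented filtration of $L$.

\subsection{Small and large times}

Let $F$ be a bounded continuous function from $G$ to a Banach space, smooth near $\Id$, with $F(\Id)=0$. Then
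\begin{equation}\label{gen}
\begin{split}
\lim_{t\downarrow0}\frac{\EE[F(X_t)]}t={}&DF(\Id)[\gamma_L]+\tfrac12\EE\big[D^2F(\Id)[W_1,W_1]\big]\\
&+\int\big(F(\Id+x)-DF(\Id)[x]\one_{\{\|x\|\le1/3\}}\big)\nu_L(dx).
\end{split}
\end{equation}
For real smooth $F$ that are constant outside a compact set, this is the formula for the generator \cite[Prop.~2.4]{BM}. That case shows that $\EE[1\wedge\|X_t-\Id\|^2]=O(t)$ and that $t^{-1}\PP(X_t-\Id\in\cdot)$ converges weakly to $\nu_L$ away from $0$. The general case follows by subtracting a cut-off Taylor polynomial of degree two.

By \cite[Lemma~3.11]{BM}, for any $p>0$,
\begin{equation}\label{pmom}
\int_{\|x\|>1/3}M(\Id+x)^p\,\nu_L(dx)<\infty\quad\text{implies}\quad\EE[(M^*)^p]<\infty .
\end{equation}
\emph{Throughout the paper we assume}
\begin{equation}\label{M}\tag{M}
\int_{\|x\|>1/3}\log M(\Id+x)\,\nu_L(dx)<\infty .
\end{equation}

\begin{lemma}\label{lem:svd}
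For each $T>0$, a.s.\ $\sup_{s\le T}\log M(X_{n,n+s})=o(n)$. Moreover, there are a deterministic $\lambda=(\lambda_1\ge\dots\ge\lambda_d)$ and $\cF_n$-measurable singular value decompositions
\begin{equation}\label{svd}
X_n=K_n'e^{S_n}K_n,\qquad K_n'\in\Od,\quad K_n\in\SO,\quad S_n/n\to\lambda\ \text{ a.s.}
\end{equation}
\end{lemma}

\begin{proof}
Let $x_1,\dots,x_N$ be the jumps of $L$ of norm greater than $1/3$ up to time $1$. Let $M'$ be the analogue of $M^*$ for the process without these jumps. It is independent of them and has all moments by \eqref{pmom}. Interlacing gives $M^*\le(M')^{2N+2}\prod_iM(\Id+x_i)$, so $\EE[\log M^*]<\infty$. The first claim follows from the Borel--Cantelli lemma. The second is the Furstenberg--Kesten theorem \cite{FK} applied to the exterior powers of $X_n$.
\end{proof}

\subsection{The assumptions on the driving process}

We use two alternative non-degeneracy conditions.
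\begin{itemize}
\item[(G)] $\Sigma_L$ is positive definite.
\item[(J)] $\Sigma_L=0$, and there are $s_0\in(0,1/3]$, a measure $\eta$ and a function $\phi$ such that, for all Borel sets $A$ and all $r\le s_0$,
\begin{equation}\label{J}
\nu_L(A)\ge\int\!\!\int_0^{s_0}\one_A(s\theta)\,\phi(1/s)\frac{ds}s\,\eta(d\theta),\qquad \nu_L(r<\|x\|\le2r)\le C\phi(1/r).
\end{equation}
Here $\eta$ is a finite symmetric measure on $\{\|\theta\|=1\}$ whose support spans $\RR^{d\times d}$. The function $\phi>0$ is regularly varying at infinity with index $\alpha\in(0,2]$, and $\phi(u)/u$ is eventually monotone.
\end{itemize}
Under (J) the measure $\nu_L$ need not be symmetric or absolutely continuous. After decreasing $s_0$ we may assume that, on $[1/s_0,\infty)$, $\phi$ is comparable to a positive non-decreasing function. The number $\kappa$ from \eqref{kappa} equals $0$ if $\alpha<1$, equals $1$ if $1<\alpha<2$, and belongs to $\{\alpha-1,\alpha\}$ if $\alpha\in\{1,2\}$.

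\begin{definition}\label{def:adm}
The process $L$ is \emph{admissible} if it satisfies \eqref{M} and (G), or if it satisfies \eqref{M}, (J) and the following two conditions.
\begin{itemize}
\item[(B)] If $\kappa=0$, the restriction of $\nu_L$ to $\{\|x\|\le1/3\}$ is a sum of measures $\nu'+\nu''$, where $\nu'$ is symmetric, $\int\|x\|\log(1/\|x\|)\,\nu''(dx)<\infty$, and $\gamma_L=\int x\,\nu''(dx)$.
\item[(M$'$)] If $\alpha=\kappa+1$, the integral in \eqref{pmom} is finite for $p=4d^2$.
\end{itemize}
\end{definition}

For $\alpha<1$, condition (B) just says that $L$ has zero drift. We measure the activity of $L$ by
\[
\Psi(u):=1+\|\Sigma_L\|u^2+\int(1\wedge u^2\|x\|^2)\,\nu_L(dx),\qquad \Gamma_k(R):=\int_0^R\frac{u^{k-1}}{\Psi(u)}\,du .
\]
The function $\Psi$ is non-decreasing and $\Psi(u)/u^2$ is non-increasing. Under (J), for each fixed $s_1\le s_0$,
\begin{equation}\label{Psi}
\Psi(u)\asymp1+\int_0^{s_1}(1\wedge u^2s^2)\,\phi(1/s)\frac{ds}s .
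\end{equation}
Hence $\Psi\ge c\phi$ at infinity, and $\Psi\asymp\phi$ there if $\alpha<2$, by Karamata's theorem.

\begin{lemma}\label{lem:test}
For $k\in\{1,2,3\}$, the series $\sum_{j\ge1}j^{-1}e^{-kj}\Psi(e^j)$ diverges if and only if $k\le\kappa$. If (G) or (J) holds and $1\le k\le\kappa$, then $\sum_n1/\Gamma_k(e^{an})=\infty$ for every $a>0$.
\end{lemma}

\begin{proof}
For $s\le1/3$, the sum $\sum_jj^{-1}e^{-kj}(1\wedge e^{2j}s^2)$ is comparable to $s/\log(1/s)$, to $s^2\log\log(1/s)$ and to $s^2$ for $k=1,2,3$, respectively. This gives the first claim.

In the second claim we may take $a=1$, since $\Gamma_k$ is increasing. If $\Psi(u)/u^k$ is comparable to a non-increasing function on $[1,\infty)$, then $\Gamma_k(e^j)\le Cje^{kj}/\Psi(e^j)$ and the first claim applies. This covers $k=2$, and also $k=1$ under (J) when $\phi(u)/u$ is eventually non-increasing. In the remaining cases $k=1$ and $\Psi(u)\ge cu$, so $\Gamma_1(e^j)\le Cj$.
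\end{proof}

\section{Gram--Schmidt lengths near Bruhat cells}\label{sec:geom}

This section is deterministic. For $g\in G$ define $h(g)\in\RR^d$ by
\[
h_1(g)+\dots+h_i(g)=\log\|ge_1\wedge\dots\wedge ge_i\|,\qquad 1\le i\le d .
\]
Thus $h$ lists the logarithms of the lengths produced by Gram--Schmidt orthogonalisation of the columns. For $g'\in G$ and upper triangular $b\in G$,
\begin{equation}\label{hlip}
\|h(g'gb)-h(g)\|\le C\big(\log M(g')+\log M(b)\big).
\end{equation}
For $t\ge0$, conjugation by $e^{t\lambda}$ does not increase the modulus of any entry of a lower triangular matrix. So for lower triangular $v\in G$,
\begin{equation}\label{htri}
\|h(e^{t\lambda}vgb)-h(e^{t\lambda}g)\|\le C\big(1+\log M(v)+\log M(b)\big).
\end{equation}

\subsection{Charts and polytopes}

Let $s_i$ be the transposition $(i,i+1)$. The length $\ell(w)$ of a permutation $w$ of $\{1,\dots,d\}$ is the least number of factors $s_i$ with product $w$. We write $w'\le w$ if $w'$ arises from such a shortest product by deleting factors. With $\lambda_w:=(\lambda_{w(1)},\dots,\lambda_{w(d)})$ we set
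\begin{equation}\label{Lambda}
\cP_w:=\operatorname{conv}\{\lambda_{w'}:w'\le w\},\qquad \Lambda_k:=\bigcup_{\ell(w)\le k}\cP_w .
\end{equation}
The sets $\cP_w$ are called Bruhat interval polytopes. If the $\lambda_i$ are distinct, $\Lambda_0=\{\lambda\}$, the set $\Lambda_1$ consists of $d-1$ segments, and for $d\ge3$ the set $\Lambda_2$ is a union of quadrilaterals.

Choose $\dot w\in\SO$ with $\dot we_j=\pm e_{w(j)}$. Let $\mathsf N$ be the group of lower unitriangular matrices and $\mathsf B$ the group of invertible upper triangular matrices. Let $\Delta_w(g)$ be the product of the leading principal minors of $\dot w^{-1}g$. For $p\in\RR^{\ell(w)}$, let $u(p)\in\mathsf N$ have the coordinates of $p$ in the positions $(i,j)$ with $i>j$ and $w(i)<w(j)$, and zeros in the other off-diagonal positions. We use the following standard facts \cite[\S14]{Bo}.
\begin{itemize}
\item Every $g$ with $\Delta_w(g)\ne0$ has a unique factorisation
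\begin{equation}\label{chart}
g=v\,\dot w\,u(p)\,b,\qquad v\in\mathsf N\cap\dot w\mathsf N\dot w^{-1},\quad p\in\RR^{\ell(w)},\quad b\in\mathsf B .
\end{equation}
The entries of $v^{\pm1}$, $p$ and $b^{\pm1}$ are polynomials in the entries of $g$ and in $1/\Delta_w(g)$. In particular, \eqref{chart} is a smooth chart.
\item The Bruhat cells $\mathsf N\dot w\mathsf B$ partition $G$ and are invariant under left multiplication by invertible lower triangular matrices. The cell of $w$ is the slice $\{p=0\}$ of \eqref{chart}, so it has codimension $\ell(w)$.
\end{itemize}

\begin{lemma}\label{lem:trop}
Let $k=\ell(w)\le2$. There is a continuous map $\mu_w$ from $[0,\infty]^k$ onto $\cP_w$ such that, for all $t>0$ and $p\in\RR^k$,
\[
\|h(e^{t\lambda}\dot wu(p))-t\mu_w(x)\|\le C(1+\log^+|p|),\qquad\text{where }x_l:=t^{-1}\log^+(1/|p_l|).
\]
\end{lemma}

\begin{proof}
Put $\delta_i:=\lambda_i-\lambda_{i+1}$ and $\mathbf a_i:=e_i-e_{i+1}$. Let $\mu_{\mathrm{id}}:=\lambda$ and $\mu_{s_i}(x):=\lambda-(x\wedge\delta_i)\mathbf a_i$. For $w=s_js_i$ with $i\ne j$, let
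\[
\mu_w(x):=\lambda-D_i\mathbf a_i-D_j\mathbf a_j,\qquad D_j:=x_2\wedge\delta_j,\quad D_i:=x_1\wedge\big(\delta_i+D_j\one_{\{|i-j|=1\}}\big).
\]
The range of the last map is the quadrilateral with vertices $\lambda,\lambda_{s_i},\lambda_{s_j},\lambda_w$. So in all cases the range is $\cP_w$.

Write $a_i=e^{t\lambda_i}$. We must compute $h$ at the block diagonal matrix $\dot w^{-1}e^{t\lambda}\dot wu(p)=e^{t\lambda_w}u(p)$. Up to $O(1)$, the sum $h_1+\dots+h_i$ is the logarithm of the largest modulus of an $i\times i$ minor of the first $i$ columns. For $w=s_i$ the only non-trivial block has first column $(a_{i+1},a_ip)^T$. For $w=s_js_i$ with $|i-j|>1$ there are two such blocks. For $|i-j|=1$ there is one $3\times3$ block. After shifting indices and labelling the coordinates of $p$ suitably, its first two columns are
\[
\begin{pmatrix}a_3&0\\a_1p_1&a_1\\a_2p_2&0\end{pmatrix}\ \text{ for }w=s_2s_1,\qquad
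\begin{pmatrix}a_2&0\\0&a_3\\a_1p_2&a_1p_1\end{pmatrix}\ \text{ for }w=s_1s_2 .
\]
Up to sign, the $2\times2$ minors are $a_1a_3,\,0,\,a_1a_2p_2$ in the first case and $a_2a_3,\,a_1a_2p_1,\,a_1a_3p_2$ in the second. Taking maxima gives the claim when all $|p_l|\le1$. Replacing $|p_l|$ by $|p_l|\wedge1$ changes each logarithm by at most $\log^+|p|$.
\end{proof}

\subsection{Away from the cells of high codimension}

Each $g\in G$ can be written uniquely as $g=v\,q(g)$, with $q(g)\in\Od$ and $v$ lower triangular with positive diagonal. Then $M(v)=M(g)$ and $q(g'g)=q(q(g')g)$. Put
\[
Y:=\bigcup_{\ell(w)>\kappa}\mathsf N\dot w\mathsf B,\qquad \rho(g):=1\wedge\dist\big(q(g),Y\cap\Od\big),
\]
with $\rho\equiv1$ if $Y$ is empty.

\begin{lemma}\label{lem:away}
For all $t>0$ and $g\in G$,
\[
\dist\big(h(e^{t\lambda}g),t\Lambda_\kappa\big)\le C\big(1+\log M(g)+\log(1/\rho(g))\big).
\]
If $\kappa=0$, then also $|g^{(1,1)}|\ge c\rho(g)^C/M(g)$.
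\end{lemma}

\begin{proof}
{\L}ojasiewicz's inequality \cite[Cor.~2.6.7]{BCR} says that $|f_1|\ge c|f_2|^C$ whenever $f_1,f_2$ are continuous semialgebraic functions on a compact semialgebraic set and $f_2$ vanishes at all zeros of $f_1$. The common zeros in $\Od$ of the $\Delta_w$ with $\ell(w)\le\kappa$ lie in $Y$. So for $q=q(g)$ there is a $w$ with $\ell(w)\le\kappa$ and $|\Delta_w(q)|\ge c\rho(g)^C$.

We may assume $\rho(g)>0$. In the factorisation \eqref{chart} of $q$, the quantities $M(v)$, $|p|$ and $M(b)$ are then at most $C\rho(g)^{-C}$. Apply \eqref{htri} to pass from $g$ to $q$ and from $q$ to $\dot wu(p)$, and use Lemma~\ref{lem:trop}. If $\kappa=0$, then $w=\mathrm{id}$. Minors of orthogonal matrices have modulus at most one, so $M(g)|g^{(1,1)}|\ge|q^{(1,1)}|\ge|\Delta_{\mathrm{id}}(q)|$.
\end{proof}

\section{Hitting exponentially small targets}\label{sec:hit}

In this section $L$ is admissible. We first estimate hitting probabilities for a starting point distributed according to $m$, and then pass to fixed starting points.

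\subsection{Energy and densities}

For $f\in L^2(m)$ define
\[
\cE(f):=\liminf_{t\downarrow0}\frac{\langle f,f-P_tf\rangle}t=\liminf_{t\downarrow0}\frac{\EE\|f^{X_t}-f\|_2^2}{2t}.
\]
For $f\in C_c^\infty(G)$, formula \eqref{gen} shows that this is a limit, equal to
\begin{equation}\label{energy}
\cE(f)=\tfrac12\EE\|\partial_{W_1}f\|_2^2+\tfrac12\int\|f^{\Id+x}-f\|_2^2\,\nu_L(dx).
\end{equation}
For such $f$ we can also apply \eqref{gen} to the $L^1$-valued function $F(g):=f^g-f^{g^{-1}}$. Since $F(e^y)=2\partial_yf+O(\|y\|^3)$, we get, with $\gamma':=2\gamma_L-\EE[W_1^2]$ and convergence in $L^1(m)$,
\begin{equation}\label{anti}
\cB f:=\lim_{t\downarrow0}\frac{P_tf-P_t^*f}t=\partial_{\gamma'}f+\int\big(F(\Id+x)-2\partial_xf\,\one_{\{\|x\|\le1/3\}}\big)\nu_L(dx).
\end{equation}

\begin{lemma}\label{lem:coer}
There is $r_1>0$ such that, for all $f\in L^2(m)$, the function $\omega(x):=\|f^{\Id+x}-f\|_2$ satisfies
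\begin{align*}
\omega(x)^2&\le C\|x\|^2\cE(f)\quad\text{for }\|x\|\le r_1&&\text{under (G)},\\
\int_{\|x\|\le r_1}\omega(x)^2J(\|x\|)\,dx&\le C\cE(f),\quad J(r):=r^{-d^2}\phi(1/r),&&\text{under (J)}.
\end{align*}
\end{lemma}

\begin{proof}
Assume (G). Mollifying $f$ by left translations commutes with $f\mapsto f^g$ and does not increase $\cE$. So we may assume that $f$ is smooth and bounded. For each $g$, apply \eqref{gen} to $g'\mapsto(f(gg')-f(g))^2$. Fatou's lemma then gives $\EE\|\partial_{W_1}f\|_2^2\le2\cE(f)$. Hence $\|\partial_yf\|_2^2\le C\|y\|^2\cE(f)$, and we take $y=\log(\Id+x)$.

Assume (J). Since $\omega$ is continuous, the convergence of $t^{-1}\PP(X_t-\Id\in\cdot)$ gives $\int\omega^2d\nu_L\le2\cE(f)$. Fix a basis $\theta^0_1,\dots,\theta^0_{d^2}$ of $\RR^{d\times d}$ in the support of $\eta$. For $\theta_i$ near $\theta_i^0$, the map
\begin{equation}\label{second}
s\mapsto(\Id+s_1\theta_1)\cdots(\Id+s_{d^2}\theta_{d^2})
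\end{equation}
is a diffeomorphism from a small fixed ball in $\RR^{d^2}$ onto a set containing $\{\|g-\Id\|\le r_1\}$, with uniform bi-Lipschitz constants. If $\Id+x$ is the image of $s$, the triangle inequality gives $\omega(x)\le\sum_i\omega(s_i\theta_i)$. The integral of $J(|s|)\one_{\{|s|\le s_0\}}$ over all coordinates except $s_i$ is at most $C\phi(1/|s_i|)/|s_i|$. Therefore
\[
\int_{\|x\|\le r_1}\omega(x)^2J(\|x\|)\,dx\le C\sum_i\int_{-s_0}^{s_0}\omega(s\theta_i)^2\phi(1/|s|)\frac{ds}{|s|}.
\]
Average each $\theta_i$ with respect to $\eta$ over a small neighbourhood of $\theta_i^0$. By \eqref{J} and the symmetry of $\eta$, the result is at most $C\int\omega^2d\nu_L$.
\end{proof}

The next lemma is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:dens}
\begin{enumerate}
\item[(a)] The law of $X_1$ has a bounded density with respect to $m$.
\item[(b)] For each compact $\mathcal K\subset G^+$ there are $T_0\in\NN$ and $c>0$ with $\PP(X_{T_0}\in\cdot)\ge c\,m(\,\cdot\cap\mathcal K)$.
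\end{enumerate}
\end{lemma}

By (b), the closed semigroup generated by the support of $X_1$ contains $G^+$. Zariski density implies that the exponents are distinct \cite{GM}, and irreducibility implies the SLLN for vectors \cite[Ch.~III]{BL}. Thus
\begin{equation}\label{rows}
\lambda_1>\dots>\lambda_d,\qquad n^{-1}\log\|yX_n\|\to\lambda_1\quad\text{a.s.\ for each }y\ne0 .
\end{equation}

\subsection{Capacity}

Let $\tau:=1\wedge\inf\{s:\|X_s-\Id\|>1/2\}$. Define $0=\tau_0<\tau_1<\cdots$ by letting $\tau_{i+1}-\tau_i$ be the value of $\tau$ for the process $(X_{\tau_i,\tau_i+s})_{s\ge0}$. These gaps are i.i.d., so $\EE[e^{-\tau_i}]$ and $\PP(\tau_i<1)$ decay geometrically. For an open, relatively compact set $A\subset G$ put
\begin{align*}
\capa(A)&:=\int\PP(gX_s\in A\text{ for some }s<\tau)\,m(dg),\\
U_A(g)&:=\EE\big[\exp(-\inf\{s\ge0:gX_s\in A\})\big].
\end{align*}
Note that $\capa(A)<\infty$ and that $U_A=1$ on $A$. The following bounds need no symmetry of $X$.

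\begin{lemma}\label{lem:cap}
If $f\in C_c^\infty(G)$ and $f\ge1$ on $A$, then
\[
c\big(\|U_A\|_2^2+\cE(U_A)\big)\le\capa(A)\le C\big(\|f\|_2^2+\cE(f)+\|\cB f\|_1\big).
\]
\end{lemma}

\begin{proof}
Since $\tau\le1$, we have $\capa(A)\le e\|U_A\|_1$. Conversely, split time at the $\tau_i$. The strong Markov property and the right invariance of $m$ give $\|U_A\|_1\le\sum_i\EE[e^{-\tau_i}]\capa(A)$. So $\capa(A)\asymp\|U_A\|_1$.

Next, $e^{-t}P_tU_A\le U_A\le1$. Hence
\[
\langle U_A,U_A-P_tU_A\rangle\le\int(U_A-e^{-t}P_tU_A)\,dm=(1-e^{-t})\|U_A\|_1 .
\]
Thus $\cE(U_A)\le\|U_A\|_1$. Also $\|U_A\|_2^2\le\|U_A\|_1$, which proves the lower bound.

For the upper bound let $\delta=2^{-j}$ and $Q:=e^{-\delta}P_\delta$. Define $U\le U_A$ like $U_A$, but using only the times $0,\delta,2\delta,\dots$ Then $U=1$ on $A$, and $U-QU$ is non-negative and vanishes outside $A$. So
\[
a:=(1-e^{-\delta})\|U\|_1=\int(U-QU)\,dm=\langle U,U-QU\rangle\le\langle f,U-QU\rangle .
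\]
The operator $S:=\mathrm{Id}-(Q+Q^*)/2$ is self-adjoint and non-negative, and $\langle U,SU\rangle=a$. Therefore
\[
a\le\langle f,SU\rangle+\tfrac12\langle(Q-Q^*)f,U\rangle\le\tfrac12\langle f,Sf\rangle+\tfrac12a+\tfrac12\|(Q-Q^*)f\|_1 .
\]
Rearrange, divide by $\delta$ and let $j\to\infty$. Since $A$ is open and the paths are right-continuous, $U$ increases to $U_A$. We obtain $\|U_A\|_1\le\|f\|_2^2+\cE(f)+\|\cB f\|_1$.
\end{proof}

\subsection{Targets of codimension at most \texorpdfstring{$\kappa$}{kappa}}

Fix $w$ with $1\le k:=\ell(w)\le\kappa$. Write the chart \eqref{chart} as $g=\Phi(p,\zeta)$. Here $\zeta\in\RR^{d^2-k}$ are linear coordinates for $(v-\Id,b-\Id)$, scaled so that $\|b-\Id\|\le1/2$ for $|\zeta|\le2$. For $p^0\in[0,1]^k$ and $r\le1$ let
\[
A(p^0,r):=\Phi\big(\{|p-p^0|<r\}\times\{|\zeta|<1\}\big).
\]
All these sets lie in one compact subset of $G^+$.

\begin{lemma}\label{lem:lower}
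Uniformly in $p^0$ and $r$, we have $\capa(A(p^0,r))\ge c/\Gamma_k(1/r)$.
\end{lemma}

\begin{proof}
Write $A=A(p^0,r)$. Fix a smooth function $\chi$ with compact support in $\RR^k\times\{|\zeta|<2\}$ that equals one on $[-1,2]^k\times\{|\zeta|\le1\}$. Put $f:=\chi\cdot(U_A\circ\Phi)$. We claim that its Fourier transform satisfies
\begin{equation}\label{fourier}
\int|\hat f(\xi)|^2\Psi(|\xi|)\,d\xi\le C\big(\|U_A\|_2^2+\cE(U_A)\big).
\end{equation}
Under (G), Lemma~\ref{lem:coer} bounds the weak derivatives $\partial_yU_A$ in $L^2(m)$. Hence the right-hand side dominates the squared $H^1$-norm of $f$, and $\Psi(u)\le C(1+u^2)$.

Under (J), we have $\|\Phi(a)^{-1}\Phi(a')-\Id\|\asymp|a-a'|$ near the support of $\chi$, and the Jacobians are bounded above and below. Moreover, $J$ is regularly varying, $\chi$ is Lipschitz, and $|a|^2J(|a|)$ is integrable near $0$. So for small $r_2$, Lemma~\ref{lem:coer} shows that the right-hand side of \eqref{fourier} dominates
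\[
\iint_{|a-a'|\le r_2}(f(a)-f(a'))^2J(|a-a'|)\,da\,da'=c\int|\hat f(\xi)|^2\int_{|a|\le r_2}(1-\cos(\xi\cdot a))J(|a|)\,da\,d\xi .
\]
The mean of $1-\cos(\xi\cdot a)$ over the sphere $\{|a|=s\}$ is at least $c(1\wedge|\xi|^2s^2)$. Together with \eqref{Psi} and Plancherel's identity for $f$, this proves \eqref{fourier}.

Let $\sigma_1$ and $\sigma_2$ be smooth probability densities supported in the unit balls of $\RR^k$ and $\RR^{d^2-k}$. The integral of $f$ against $r^{-k}\sigma_1((p-p^0)/r)\sigma_2(\zeta)$ equals one. By the Cauchy--Schwarz inequality in Fourier space, \eqref{fourier}, Lemma~\ref{lem:cap} and the monotonicity of $\Psi$,
\[
1\le C\capa(A)\int_{\RR^k}\frac{|\hat\sigma_1(r\xi)|^2}{\Psi(|\xi|)}\,d\xi\le C\capa(A)\Big(\Gamma_k(1/r)+\frac{r^{-k}}{\Psi(1/r)}\Big).
\]
The last fraction is at most $k\Gamma_k(1/r)$.
\end{proof}

For $x\in[0,\infty)^k$ let $A_n(w,x):=A\big((e^{-nx_l})_{l\le k},\frac12e^{-n\max_lx_l}\big)$. On this set $M(v)$ and $M(b)$ are bounded and $p_l\asymp e^{-nx_l}$. By \eqref{htri} and Lemma~\ref{lem:trop},
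\begin{equation}\label{target}
h(e^{n\lambda}g)=n\mu_w(x)+o(n)\qquad\text{uniformly in }g\in A_n(w,x).
\end{equation}

\begin{proposition}\label{prop:hit}
Let $1\le\ell(w)\le\kappa$, let $x\in[0,\infty)^{\ell(w)}$, and let $K_n\in\SO$ be $\cF_n$-measurable. There is a constant $T$ such that a.s., for infinitely many $n$, we have $K_nX_{n,n+s}\in A_n(w,x)$ for some $s\le T$.
\end{proposition}

\begin{proof}
Choose a compact set $\mathcal K\subset G^+$ that contains $qag^{-1}$ whenever $q\in\SO$, $a\in\bigcup_nA_n(w,x)$ and $\|g-\Id\|\le1/2$. Take $T_0$ from Lemma~\ref{lem:dens}(b) and put $T=T_0+1$. The $n$-th event belongs to $\cF_{n+T}$. By the Markov property at time $n+T_0$ and the left invariance of $m$, its conditional probability given $\cF_n$ is at least $c\capa(A_n(w,x))$. By Lemma~\ref{lem:lower} this is at least $c/\Gamma_k(e^{an})$, with $a=1+\max_lx_l$. The sum over $n\in T\NN$ diverges by Lemma~\ref{lem:test}. L\'evy's conditional Borel--Cantelli lemma finishes the proof.
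\end{proof}

\subsection{Targets of codimension \texorpdfstring{$\kappa+1$}{kappa+1}}

Now let $k:=\kappa+1$ and $Z:=Y\cap\{M\le4\}$. Let $Z^r$ be the open $r$-neighbourhood of $Z$ in $\RR^{d\times d}$; it lies in $\{M\le8\}$ for $r\le1/8$. A bounded semialgebraic set of dimension $l$ can be covered by $O(r^{-l})$ balls of radius $r$ \cite[Ch.~5]{YC}. Since $\dim Z\le d^2-k$, it follows that $m(Z^r)\le Cr^k$.

\begin{lemma}\label{lem:upper}
We have $\sum_{n\ge6}\capa(Z^{e^{-n}})<\infty$. The terms decay exponentially, except possibly when (J) holds with $\alpha=k$.
\end{lemma}

\begin{proof}
Put $r_j=e^{-j}$ for $j\ge3$. By mollification there are smooth functions $0\le f_j\le1$ that equal one on $Z^{r_j}$, vanish outside $Z^{2r_j}$, and have $i$-th derivatives bounded by $Cr_j^{-i}$ for $i\le3$. We average them over many scales.

\emph{The energy.} Let $I$ be a finite set of indices and $f_I=\sum_{j\in I}f_j$. We have $\langle f_i,f_j\rangle\le Cr_{i\vee j}^k$, and the gradients of the $f_j$ have disjoint supports. Hence
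\[
\|f_I\|_2^2\le C\sum_{j\in I}r_j^k,\qquad\|\partial_yf_I\|_2^2\le C\|y\|^2\sum_{j\in I}r_j^{k-2}.
\]
Given $x$, use the first bound for the indices with $r_j<\|x\|$ and the second for the others. This gives $\|f_I^{\Id+x}-f_I\|_2^2\le C\sum_{j\in I}r_j^k(1\wedge\|x\|^2/r_j^2)$. By \eqref{energy},
\[
\|f_I\|_2^2+\cE(f_I)\le C\sum_{j\in I}a_j,\qquad a_j:=e^{-kj}\Psi(e^j).
\]
Put $\beta_j:=\|\cB f_j\|_1$. Lemma~\ref{lem:cap}, applied to $f_I/|I|$ with $I=\{j:n/2<j\le n\}$, yields
\begin{equation}\label{capsum}
\capa(Z^{e^{-n}})\le C\sum_{n/2<j\le n}\Big(\frac{a_j}{n^2}+\frac{\beta_j}n\Big).
\end{equation}
The sum over $n$ is at most $C\sum_j(a_j/j+\beta_j)$. By Lemma~\ref{lem:test}, $\sum_ja_j/j<\infty$.

\emph{The antisymmetric part.} Let $f=f_j$, $r=r_j$, and let $F$ be as in \eqref{anti}. We have $\|\partial_y^if\|_1\le C\|y\|^ir^{k-i}$ for $0\le i\le3$. Since $s\mapsto F(e^{sy})$ is odd, Taylor's formula gives
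\[
\|F(e^y)-2\partial_yf\|_1\le C\big(\|y\|r^{k-1}\wedge\|y\|^3r^{k-3}\big).
\]
For $\|x\|\le1/3$ take $y=\log(\Id+x)$, so that $\|y-x\|\le\|x\|^2$. Then \eqref{anti} shows
\begin{equation}\label{beta23}
\beta_j\le Cr_j^{k-1}+C\int_{\|x\|\le1/3}\big(\|x\|r_j^{k-1}\wedge\|x\|^3r_j^{k-3}\big)\nu_L(dx).
\end{equation}
For $k=3$ the integrand is at most $\|x\|^2r_j$. For $k=2$ its sum over $j$ is at most $C\|x\|^2$. In both cases $\sum_j\beta_j<\infty$.

For $k=1$ we use (B), which turns \eqref{anti} into
\[
\cB f=\int_{\|x\|>1/3}F(\Id+x)\,\nu_L(dx)+\int F(\Id+x)\,\nu''(dx)+\frac12\int\big(F(\Id+x)+F(\Id-x)\big)\nu'(dx).
\]
By invariance of $m$, $\|f^{\Id\pm x}-f^{(\Id\mp x)^{-1}}\|_1=\|f^{\Id-x^2}-f\|_1\le C(\|x\|^2\wedge r)$. Hence
\begin{equation}\label{beta1}
\beta_j\le Cr_j+C\int(\|x\|\wedge r_j)\,\nu''(dx)+C\int(\|x\|^2\wedge r_j)\,\nu'(dx).
\end{equation}
The sums over $j$ of the two integrands are $O(\|x\|\log(1/\|x\|))$ and $O(\|x\|^2\log(1/\|x\|))$. They are integrable by (B) and because $\kappa=0$, respectively. So again $\sum_j\beta_j<\infty$.

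\emph{Exponential decay.} If $k=3$, then $a_j+\beta_j\le Cr_j$. If $\alpha<k\le2$, choose $\alpha'$ with $\alpha\vee(k-1)<\alpha'<k$. The integrands in \eqref{beta23} for $k=2$ and in \eqref{beta1} for $k=1$ are at most $\|x\|^{\alpha'}r_j^{k-\alpha'}$. By \eqref{J} and \eqref{Psi} we get $a_j+\beta_j\le Cr_j^{k-\alpha'}$. Now use \eqref{capsum}.
\end{proof}

\begin{proposition}\label{prop:avoid}
If $K_n\in\Od$ is $\cF_n$-measurable, then a.s.
\[
\sup_{2\le s<3}\log\big(1/\rho(K_nX_{n,n+s})\big)=o(n).
\]
\end{proposition}

\begin{proof}
For $R\in[1,\infty]$ put $H(R):=\EE[(R\wedge M^*)^{4d^2}]$. We first show that, for $q_0\in\Od$ and $r\le1/32$,
\begin{equation}\label{transfer}
\PP\Big(\inf_{2\le s<3}\rho(q_0X_s)<r,\ M(X_2)\le R,\ \sup_{s\le1}M(X_{2,2+s})\le R\Big)\le CH(R)^{3/2}\capa(Z^{4r}).
\end{equation}
Let $O$ be uniform on $\Od$ and independent of $X$. Let $V(R):=m(M\le R)\le CR^{2d^2}$. By right invariance under $\Od$,
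\begin{equation}\label{polar}
m\{g:q(g)\in E,\ M(g)\le R\}=V(R)\,\PP(O\in E).
\end{equation}
This has three consequences.

(i) On $\{M(X_2)\le R\}$, the law of $q(q_0X_2)$ is at most $CH(R)$ times the law of $O$. Indeed, if $M(X_{1,2})\le M(X_1)$, then $M(X_2)\le R\wedge M(X_1)^2$. Condition on $X_1$ and use Lemma~\ref{lem:dens}(a) and \eqref{polar}. This bounds the density by $C\,\EE[V(R\wedge M(X_1)^2)]\le CH(R)$. If $M(X_{1,2})>M(X_1)$, condition on $X_{1,2}$ instead.

(ii) For $g\in G$, the law of $q(Og)$ is at most $CM(g)^{2d^2}$ times the law of $O$, because
\[
V(2)\,\PP(q(Og)\in E)=m\{g':M(g')\le2,\ q(g'g)\in E\}\le V(2M(g))\,\PP(O\in E).
\]

(iii) We have $V(2)\,\PP(\rho(OX_s)<r\text{ for some }s<\tau)\le\capa(Z^{4r})$. Indeed, let $M(g)\le2$, $s<\tau$ and $\rho(gX_s)<r$. Then $gX_s=vq$ with $M(v)\le4$, and $\|q-q'\|<r$ for some $q'\in Y\cap\Od$. Since $vq'\in Z$, we get $gX_s\in Z^{4r}$. Now integrate over $g$.

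Apply (i) at time $2$, and then (ii) and (iii) at each of the times $\tau_i$ of the restarted process. The probability in \eqref{transfer} is at most
\[
CH(R)\sum_{i\ge0}\EE\big[\one_{\{\tau_i<1\}}(R\wedge M^*)^{2d^2}\big]\capa(Z^{4r}).
\]
The Cauchy--Schwarz inequality gives \eqref{transfer}.

Fix $\varepsilon>0$. We apply \eqref{transfer} conditionally on $\cF_n$, with $q_0=K_n$ and $r=e^{-\varepsilon n}$. If (J) holds with $\alpha=k$, take $R=\infty$; then $H(\infty)<\infty$ by (M$'$) and \eqref{pmom}. Otherwise take $R=e^{\delta n}$, with $\delta>0$ small compared with $\varepsilon$. In both cases the bounds are summable, by Lemma~\ref{lem:upper} and the monotonicity of $\capa$. By Lemma~\ref{lem:svd}, the conditions involving $R$ hold for all large $n$. So a.s.\ $\inf_{2\le s<3}\rho(K_nX_{n,n+s})\ge e^{-\varepsilon n}$ for all large $n$.
\end{proof}

\section{Limit theorems for columns and entries}\label{sec:limit}

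\subsection{The cluster sets}

We can now combine the geometric and the probabilistic estimates. Recall $\kappa$ from \eqref{kappa} and $\Lambda_\kappa$ from \eqref{Lambda}.

\begin{theorem}\label{thm:main}
Let $L$ be an admissible L\'evy process in $\RR^{d\times d}$, $d\ge2$, with stochastic exponential $X$, and let $g\in G$. Then a.s.\ $\dist(t^{-1}h(X_tg),\Lambda_\kappa)\to0$, and the cluster set of $t^{-1}h(X_tg)$ equals
\[
\Lambda_\kappa=\bigcup_{\ell(w)\le\kappa}\operatorname{conv}\big\{(\lambda_{w'(1)},\dots,\lambda_{w'(d)}):w'\le w\big\}.
\]
\end{theorem}

\begin{proof}
Write $g=qb$ with $q\in\Od$ and $b\in\mathsf B$. By \eqref{hlip}, $h(X_tg)=h(q^{-1}X_tq)+O(1)$. The process $q^{-1}Xq$ is the stochastic exponential of $q^{-1}Lq$, which is admissible with the same $\kappa$ and $\lambda$. So we may assume $g=\Id$.

Take $K_n$ from \eqref{svd}. By \eqref{hlip}, a.s.\ and uniformly in $s\ge0$,
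\begin{equation}\label{reduce}
h(X_{n+s})=h(e^{n\lambda}K_nX_{n,n+s})+o(n).
\end{equation}
For $s\in[2,3)$, the right-hand side is within $o(n)$ of $n\Lambda_\kappa$. This follows from Lemma~\ref{lem:away}, Lemma~\ref{lem:svd} and Proposition~\ref{prop:avoid}. Every large $t$ is of the form $n+s$ with such an $s$, so the first claim holds. If $\kappa=0$, we are done.

Otherwise let $1\le\ell(w)\le\kappa$ and let $x\in[0,\infty)^{\ell(w)}$ have rational coordinates. By Proposition~\ref{prop:hit}, \eqref{target} and \eqref{reduce}, the point $\mu_w(x)$ a.s.\ belongs to the cluster set. These countably many points are dense in $\Lambda_\kappa$ by Lemma~\ref{lem:trop}, and the cluster set is closed.
\end{proof}

\begin{corollary}\label{cor:columns}
Let $L$ be admissible and let $z\ne0$ be a column vector. Then a.s.\ the cluster set of $t^{-1}\log\|X_tz\|$ is $[\lambda_{(\kappa+1)\wedge d},\lambda_1]$. In particular, the SLLN holds for $X_tz$ if and only if $\kappa=0$.
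\end{corollary}

\begin{proof}
Choose $g$ with first column $z$ and project $\Lambda_\kappa$ onto the first coordinate. Every $\cP_w$ is convex and contains $\lambda$, and the values $w(1)$ with $\ell(w)\le\kappa$ are $1,\dots,(\kappa+1)\wedge d$. The last claim follows from \eqref{rows}.
\end{proof}

\begin{theorem}\label{thm:entries}
Let $L$ be admissible, let $y\neq0$ be a row vector and $z\ne0$ a column vector.
\begin{enumerate}
\item If $\kappa=0$, then $t^{-1}\log|yX_tz|\to\lambda_1$ a.s.
\item If $\kappa\ge1$, then a.s.\ the cluster set of $t^{-1}\log|yX_tz|$ in $[-\infty,\infty]$ is $[-\infty,\lambda_1]$.
\end{enumerate}
\end{theorem}

\begin{proof}
After scaling and an orthogonal conjugation we may assume $z=e_1$. This time, choose $\cF_n$-measurable $K_n\in\SO$ with first row $yX_n/\|yX_n\|$. By \eqref{rows}, uniformly in $s\geq 0$,
\[
\log|yX_{n+s}z|=n\lambda_1+\log\big|(K_nX_{n,n+s})^{(1,1)}\big|+o(n).
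\]
By Lemma~\ref{lem:svd}, no cluster point exceeds $\lambda_1$. If $\kappa=0$, the second part of Lemma~\ref{lem:away} and Proposition~\ref{prop:avoid} show that the middle term is $o(n)$, uniformly in $s\in[2,3)$.

If $\kappa\ge1$, take $w=s_1$. In the chart \eqref{chart} we have $g^{(1,1)}=\pm p\,b^{(1,1)}$, so $|g^{(1,1)}|\asymp e^{-nx}$ on $A_n(s_1,x)$. By Proposition~\ref{prop:hit}, a.s.\ $\lambda_1-x$ is a cluster point for every rational $x\ge0$.
\end{proof}

\begin{example}
Let the entries of $L$ be independent standard Brownian motions. Then $\kappa=2$. It\^o's formula gives $\lambda_1+\dots+\lambda_i=i(d-i-1)/2$, that is, $\lambda_i=d/2-i$; see also \cite{Ne}. For $d\ge3$, the rate of each column therefore has the cluster set $[d/2-3,\,d/2-1]$. For $3\le d\le5$ this interval has $0$ in its interior, which gives the behaviour described in the Introduction.
\end{example}

\begin{example}
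Let $L$ be symmetric $\alpha$-stable, $0<\alpha<2$, and not confined to a proper subspace of $\RR^{d\times d}$. For instance, its entries may be i.i.d. Then (J) holds with $\phi(u)=u^\alpha$, and $\kappa=\lfloor\alpha\rfloor$. Condition (B) holds by symmetry, and (M$'$) is void. If $\|\theta\|=1$ and $\theta$ has eigenvalues $z_i$, then
\[
\log M(\Id+s\theta)\le d\log(1+s)+\sum_i\log^+\frac1{|1-s|z_i||}.
\]
Each term of the sum has a bounded integral with respect to $ds/s$. So the jumps are a.s.\ non-singular and \eqref{M} holds. Hence $\liminf t^{-1}\log\|X_tz\|$ equals $\lambda_1$ for $\alpha<1$ and $\lambda_2$ for $1\le\alpha<2$.
\end{example}

\begin{example}
Let $\Sigma_L=0$ and $\gamma_L=0$, and let $\nu_L$ be equal to the lower bound in \eqref{J}, with $s_0$ small. For $\phi(u)=u(\log u)^\beta$, the SLLN for columns and entries holds exactly when $\beta<0$. This includes processes of unbounded variation. For $\phi(u)=u^2(\log u)^{-1}(\log\log u)^{-\beta}$ with $\beta>1$ and $d\ge3$, the lower rate of a column is $\lambda_3$ if $\beta\le2$ and $\lambda_2$ if $\beta>2$. So the third exponent can be reached without a Gaussian part.
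\end{example}

\begin{remark}
Our results do not determine the cluster sets when $\Sigma_L$ is non-zero and singular, when $\Sigma_L=0$ and (J) fails, or when (B) or (M$'$) fails. We do not claim that the exponent $4d^2$ in (M$'$) is optimal.
\end{remark}

\subsection{A lower bound without non-degeneracy}

For almost every vector, no L\'evy process satisfying \eqref{M} produces a rate below the third exponent.

\begin{proposition}\label{prop:universal}
Let $d\ge3$ and assume only \eqref{M}. Then for Lebesgue almost every $z\in\RR^d$, a.s.\ $\liminf_{t\to\infty}t^{-1}\log\|X_tz\|\ge\lambda_3$.
\end{proposition}

\begin{proof}
By Fubini's theorem we may take $z$ uniform on the unit sphere and independent of $X$. Let $\Pi$ be the projection onto the first three coordinates. By \eqref{svd}, for $t\in[n,n+1)$,
\[
\|X_tz\|\ge e^{n\lambda_3+o(n)}\|\Pi K_nX_{n,t}z\|.
\]
Fix $\varepsilon>0$ and put $r=e^{-\varepsilon n}$ and $R=r^{-1/7}$. Starting from $t_0=n$, cut $[n,n+1)$ at the successive times $t_i$ at which the increment since the last cut leaves $\{\|g-\Id\|\le r\}$. Dynkin's formula, applied to a bounded smooth function comparable to $1\wedge\|g-\Id\|^2$, gives $\PP(\sup_{s\le t}\|X_s-\Id\|>r)\le Ct/r^2$. So the expected number of pieces is at most $Cr^{-2}$.

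Suppose that $M(X_{n,t})\le R$ on $[n,n+1)$ and that $\|\Pi K_nX_{n,t}z\|\le r$ for some $t$ in this interval. Then $\|\Pi K_nX_{n,t_i}z\|\le2Rr$ for some $i$. The three non-zero singular values of $\Pi K_nX_{n,t_i}$ are at least $1/R$. Given $X$, the last inequality therefore has probability at most $C(R^2r)^3$ for each $i$. The total probability is at most $CR^6r=Cr^{1/7}$, which is summable in $n$. By the Borel--Cantelli lemma and Lemma~\ref{lem:svd}, the lower limit is at least $\lambda_3-\varepsilon$.
\end{proof}

\appendix
\section{Density bounds for the stochastic exponential}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:dens}]
(a) We use Nash's method \cite{Na}. For $f\in L^1(m)\cap L^2(m)$ and $r\le r_1$, let $f_r$ be the Lebesgue average of $f^{\Id+x}$ over $\|x\|\le r$. Then $\|f_r\|_2^2\le\|f_r\|_1\|f_r\|_\infty\le Cr^{-d^2}\|f\|_1^2$. Lemma~\ref{lem:coer} gives $\|f-f_r\|_2^2\le Cr^\beta\cE(f)$, with $\beta=2$ under (G) and $\beta=\alpha/2$ under (J). Thus
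\[
\|f\|_2^2\le Cr^\beta\cE(f)+Cr^{-d^2}\|f\|_1^2,\qquad r\le r_1 .
\]
Let $f\in C_c^\infty(G)$ with $\|f\|_1=1$. By \eqref{gen}, $f$ lies in the domain of the generator on $L^2(m)$. So $y(t):=\|P_tf\|_2^2$ satisfies $y'=-2\cE(P_tf)$. Optimising over $r$ shows that $y'\le-cy^{1+\beta/d^2}$ whenever $y$ exceeds a fixed constant. Hence $\|P_{1/2}f\|_2\le C$.

Letting $f$ run through an approximate identity, we see that $X_{1/2}^{-1}$ has a density in $L^2(m)$. The same then holds for $X_{1/2}$. The density of $X_1$ is a convolution of two functions in $L^2(m)$, so it is bounded.

(b) It suffices to find $j\in\NN$ and a symmetric, relatively compact, open neighbourhood $V$ of $\Id$ in $G^+$ such that $\PP(X_t\in\cdot)\ge c\,m(\,\cdot\cap V)$ for $t=1/j$. Indeed, for $n\ge2$ the $n$-th convolution power of $\one_V$ is continuous and positive on $V^n$, and the sets $V^n$ increase to the connected group $G^+$.

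We use the following consequence of the inverse function theorem. Let $\Theta$ be a smooth map from a ball around $0\in\RR^{d^2}$ to $G$, with $\Theta(0)=\Id$ and invertible derivative at $0$. Then there are $c$ and $V$ such that every map sufficiently $C^1$-close to $\Theta$ sends Lebesgue measure to a measure that dominates $c\,m(\,\cdot\cap V)$.

Assume (G). For $\|a\|\le1$, let $X^a$ be the stochastic exponential of $(L_s+sa/t)_{s\le t}$. By the product rule,
\[
X_s^a=Y_s^aX_s,\qquad\text{where }\ \frac{d}{ds}Y^a_s=\frac1t\,Y_s^aX_saX_s^{-1},\quad Y_0^a=\Id .
\]
Fix a small $\varepsilon>0$ and let $\Omega_0:=\{\sup_{s\le t}\|X_s-\Id\|\le\varepsilon,\ \|W_t\|\le1\}$. This event has positive probability for small $t$. On $\Omega_0$, the map $a\mapsto X_t^a$ is $O(\varepsilon)$-close in $C^1$ to $a\mapsto\exp a$. The Cameron--Martin density of the shift is bounded below on $\Omega_0$, uniformly in $a$. So $\PP(X_t\in E)\ge c\,\PP(X_t^a\in E,\Omega_0)$ for all Borel sets $E$. Averaging over $a$ proves the claim.

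Assume (J). By \eqref{J} we can write $L=L'+L''$ with independent L\'evy processes, where $L''$ is compound Poisson with jumps $s\theta$. Here $s$ is uniform on $[-s_0,s_0]$, and $\theta$ is independent of $s$ with law proportional to $\eta$. Let $X'$ be the stochastic exponential of $L'$. For small $t$, the following event has positive probability: $\sup_{s\le t}\|X'_s-\Id\|\le\varepsilon$, and $L''$ jumps exactly $d^2$ times in $[0,t]$, at times $t_1<\dots<t_{d^2}$ and in directions $\theta_i$ within $\varepsilon$ of $\theta_i^0$. On this event
\[
X_t=X'_{0,t_1}(\Id+s_1\theta_1)X'_{t_1,t_2}\cdots(\Id+s_{d^2}\theta_{d^2})X'_{t_{d^2},t}.
\]
Given $L'$, the times and the directions, the $s_i$ are independent and uniform. As a function of the $s_i$, the product is $O(\varepsilon)$-close in $C^1$ to the map \eqref{second} for the basis $(\theta_i^0)$. This proves the claim.
\end{proof}

\end{document}
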